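# Semi-Crowdsourced Clustering without Exact Recovery: Minimax Bounds for Regression-Based Metric Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Semi-crowdsourced clustering learns a distance metric from crowd annotations of $n$ sampled objects and uses it to cluster a much larger collection. Yi et al. showed that, once the true similarities of the sample are recovered exactly, regression with smoothing parameter $\lambda$ estimates the ideal smoothed metric with spectral error $O(\ln n/(\lambda^2\sqrt n))$. We sharpen this guarantee and show how to do without exact recovery.

Suppose that the features lie in the unit ball, $\lambda\le1$, every cluster has probability at most $\rho$, and $n\ge4\rho^{-2}\ln n$. At the same confidence, we bound the error by $O\big(\frac{\rho}{\lambda}\min\{1,\sqrt{\ln n/(\lambda n)}\}\big)$ and show that this is the optimal dimension-free rate. We then give a polynomial-time algorithm that attains this rate from $n/(\rho\gamma^2)$ adaptively requested pairwise answers in expectation. It requires that the answers be independent and that each be correct with probability at least $(1+\gamma)/2$. The actual error rates may be unknown and may vary between pairs. Finally, with no restriction on the clusters or the dimension, and at constant confidence, we show that the minimax error for $n$ objects and $m$ such answers is of order $\min\{\lambda^{-1},\lambda^{-3/2}\min(n,\gamma^2m)^{-1/2}\}$.

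## 1 Introduction

Human workers can often tell whether two objects belong together when a distance between low-level features cannot. Crowdclustering [5, 19] collects such judgments and turns them into a partition. Since every object has to be shown to the workers, its cost grows with the size of the collection.

Semi-crowdsourced clustering [20] avoids this cost by annotating only $n$ objects. The method of [20] filters the annotations, restores the $n\times n$ similarity matrix by matrix completion, and fits a linear similarity function by smoothed regression. Theorem 1 of [20] compares the learned metric $\widehat M_s$ with the metric $M_s$ obtained from the perfect similarities of the whole population. Under the exact recovery conditions of [19], it states that with probability $1-3n^{-3}$,

$$|\widehat M_s-M_s|_2=O\left(\frac{\ln n}{\lambda^2\sqrt n}\right).\tag{1}$$

This guarantee has two limitations. First, it ignores the size of the clusters. If each cluster has probability at most $\rho$, then $|M_s|_2\le\rho/\lambda$, so the right side of (1) can be much larger than the matrix being estimated. Second, it starts from the correct similarity of every sampled pair. It therefore says nothing when the annotation budget is too small to cluster the sample.

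To address the first limitation, we give a sharp analysis of the regression estimator. To address the second, we develop an algorithm that estimates the metric directly from noisy answers. It has three components: (i) calibrating the answers, so that their unknown error rates become exactly $1/4$; (ii) filtering pairs by a sequential test that discards dissimilar objects cheaply; and (iii) comparing random pivot objects with batches of other objects to form unbiased estimates of small variance.

For bounded features and $\lambda\le1$, our results are as follows. When $\rho<1$, the upper bounds use the sample size condition (7).

1. **A sharp bound for the original estimator.** We replace (1) by $O(\rho\lambda^{-3/2}\sqrt{\ln n/n})$, and determine the dependence on the confidence level (Theorem 1).
2. **A guarantee without exact recovery.** With independent answers of accuracy at least $(1+\gamma)/2$ and an expected budget of $m$ adaptive questions, the same bound holds with effective sample size $\min(n,\rho\gamma^2m)$. There is no condition on the number of clusters or on the smallest cluster (Theorem 2).
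3. **Lower bounds for all adaptive procedures.** When the dimension is unrestricted, the term in $n$ is optimal up to an absolute constant. The term in $m$ is optimal up to a constant for unrestricted clusters at constant confidence, and up to the square root of a logarithm in general (Theorem 3).

Earlier results and the origins of our techniques are discussed in Section 4. All proofs are in the supplementary material that follows the references.

## 2 Semi-Crowdsourced Metric Learning without Exact Recovery

We begin with the estimation problem and the model of the crowd. We then describe the algorithm and state the upper bounds.

### 2.1 Problem Definition and Framework

An object has a feature vector $\mathbf x\in\mathbb R^d$ with $|\mathbf x|_2\le1$ and an indicator vector $\mathbf y\in\{0,1\}^r$ of its cluster. Let $\mathcal P_\rho$ be the class of all distributions of $(\mathbf x,\mathbf y)$, with arbitrary finite $d$ and $r$, under which each cluster has probability at most $\rho$. The class $\mathcal P_1$ places no restriction on the clusters. As in [20], the target is

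$$M_s=(C+\lambda I)^{-1}BB^\top(C+\lambda I)^{-1},\qquad C=\mathrm E[\mathbf x\mathbf x^\top],\quad B=\mathrm E[\mathbf x\mathbf y^\top].\tag{2}$$

We draw $n$ objects independently and observe their features. Let $\widehat C$, $\widehat B$ and $\widehat M_s$ be given by (2) for the empirical distribution. Then $\widehat M_s$ is the output of the algorithm of [20] whenever matrix completion succeeds. (The smoothing term printed as $\lambda mI$ in equation (5) of [20] is read as $\lambda nI$, the scaling that corresponds to $M_s$.)

A *question* presents two sampled objects to a worker, who answers $+1$ for "same cluster" or $-1$ for "different clusters". Given the sample, each pair has an unknown error probability of at most $(1-\gamma)/2$. Errors are independent across questions, including repeated questions about one pair. This describes, for example, workers drawn independently from a large pool. A procedure may choose each question using the features and all earlier answers. It has *budget* $m>0$ if its expected number of questions is at most $m$ on every instance.

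Throughout, $\lambda,\rho,\gamma\in(0,1]$ and $\delta\in(0,1/4]$ are given, and

$$s=\min(1/\rho,\,1/\lambda),\qquad \ell=\ln(s/\delta).$$

We write $|\cdot|_2$ for the Euclidean and spectral norms and $|\cdot|_F$ for the Frobenius norm. The notation $a\lesssim b$ means $a\le cb$ for an absolute constant $c$. For symmetric matrices it refers to the positive semi-definite order.

### 2.2 Learning a Distance Metric from Noisy Pairwise Answers

Put $\mathbf u_i=(\widehat C+\lambda I)^{-1/2}\mathbf x_i$ and $A_{ij}=\mathbf y_i^\top\mathbf y_j$. Then

$$\widehat M_s=(\widehat C+\lambda I)^{-1/2}\widehat K(\widehat C+\lambda I)^{-1/2},\qquad \widehat K=\frac1{n^2}\sum_{i,j}A_{ij}\mathbf u_i\mathbf u_j^\top.\tag{3}$$

Only $\widehat K$ depends on the unknown clusters. We estimate it in three steps. If a step pairs an object with itself, the answer is known and no worker is needed.

**Calibration step.** Fix a pair. A *vote* is the majority of a fresh set of answers whose size is the least odd integer at least $6/\gamma^2$. By Hoeffding's inequality, a vote is wrong with probability at most $e^{-3}<1/20$. If $\mu$ is its mean, two independent votes disagree with probability $\xi=(1-\mu^2)/2\le1/10$.

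Theorem 1 of [6] gives an algorithm that, for known $c>1$ and $\epsilon>0$, converts coins of unknown bias $\xi\in[0,(1-\epsilon)/c]$ into a coin of bias exactly $c\xi$. It uses at most $9.5c/\epsilon$ tosses in expectation. We apply it with $c=4$ and $\epsilon=1/2$.

Draw $j\ge0$ with probability $2^{-j-1}$. Toss $j$ independent coins of bias $4\xi$ and one coin of bias $\binom{2j}{j}4^{-j}$. If all show heads, output a fresh vote. Otherwise output a fair random sign. The output has mean

$$\frac\mu2\sum_{j\ge0}\binom{2j}{j}4^{-j}(2\xi)^j=\frac{\mu}{2\sqrt{1-2\xi}}=\frac12\,\mathrm{sign}(\mu).$$

This *calibrated sign* is therefore correct with probability exactly $3/4$, for every pair. It costs $O(\gamma^{-2})$ questions in expectation.

**Filtering step.** Given an integer level $h\ge1$, let $\eta=3^{-h}$. To test a pair, add independent calibrated signs until their sum reaches $-1$ or $h$. By the gambler's ruin formula, the sum reaches $h$ with probability $a=2/(3-\eta)$ if the true similarity is $A=1$, and with probability $a\eta$ if $A=0$. Define the score

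$$Z=\frac{a^{-1}\mathbf 1\{\text{the sum reaches }h\}-\eta}{1-\eta}.$$

Then

$$\mathrm EZ=A,\qquad |Z|\le 9/4,\qquad \mathrm EZ^2\lesssim A+\eta.\tag{4}$$

The walk has drift $\pm1/2$, so the test uses at most $2+2hA$ signs in expectation.

**Distance metric learning step.** Let $L=\lceil\max(1/\lambda,1/\rho)\rceil$. Draw a pivot $o$ uniformly from the sample. Draw four independent batches of $L$ sampled objects, uniformly with replacement, and pair each of their members with $o$.

1. Obtain one calibrated sign for each member of the first batch. Let $\widehat p_0$ be $1/2$ plus their average. Let $h$ be the least positive integer with $\eta=3^{-h}\le(\widehat p_0^{\,2}+1/L)/2$.
2. Test the members of the other three batches at level $h$, obtaining scores $Z_i$.
3. Let $\widehat p_1$ be the average score in the second batch, and put $\alpha=1/\max(\widehat p_1,\eta)$.
4. Form $Y=\mathbf g\mathbf v^\top$, where

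$$\mathbf g=\mathbf u_o+\frac\alpha L\sum_{i\in\text{batch 3}}Z_i(\mathbf u_i-\mathbf u_o),\qquad \mathbf v=\frac1L\sum_{i\in\text{batch 4}}Z_i\mathbf u_i.\tag{5}$$

The simpler matrix $\mathbf u_o\mathbf v^\top$ is already unbiased for $\widehat K$, but it carries the full variation of the pivot's features. The correction in $\mathbf g$ moves the pivot toward the mean of its cluster. Because of calibration, this correction has mean zero however inaccurate $\alpha$ is.

Lemma 5 shows that one pivot costs at most $c_1L/\gamma^2$ questions in expectation, for an absolute constant $c_1$. Let $T=\lfloor\gamma^2m/(c_1L)\rfloor$. If $T<s\ell$, return $\widetilde M=0$. Otherwise generate independent copies $Y_1,\dots,Y_T$ and compute

$$\frac1T\sum_{t=1}^TY_t\min\left(1,\frac{\tau}{|Y_t|_2}\right),\qquad \tau=\rho\sqrt{sT/\ell}.\tag{6}$$

Symmetrize this matrix and set its negative eigenvalues to zero. Substituting the result for $\widehat K$ in (3) gives the learned metric $\widetilde M\succeq0$. The expected number of arithmetic operations is $O((n+m+d)d^2)$.

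Our upper bounds use the following condition on the sample size:

$$\rho=1\qquad\text{or}\qquad n\ge\frac{\max(\rho,\lambda)}{\rho^2}\ln\frac1{\rho\delta}.\tag{7}$$

The first concerns the estimator of [20].

**Theorem 1.** *Assume (7). For every distribution in $\mathcal P_\rho$, with probability at least $1-\delta$,*

$$|\widehat M_s-M_s|_2\lesssim\frac\rho\lambda\min\left\{1,\sqrt{\frac{\ln(s/\delta)}{\lambda n}}\right\}.$$

Take $n\ge2$ and $\delta=n^{-3}$. Condition (7) holds if $\rho=1$ or $n\ge4\rho^{-2}\ln n$, and then $\ell\le4\ln n$. Under the hypotheses of (1), matrix completion fails with probability at most $n^{-3}$ [20]. Theorem 1 therefore improves (1) by the factor $\rho\sqrt{\lambda/\ln n}$, with no loss of confidence.

The second bound needs no recovery of the similarity matrix.

**Theorem 2.** *Assume (7) and the crowd model of Section 2.1. The algorithm above has budget $m$. For every distribution in $\mathcal P_\rho$, with probability at least $1-\delta$,*

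$$|\widetilde M-M_s|_2\lesssim\frac\rho\lambda\min\left\{1,\sqrt{\frac{\ln(s/\delta)}{\lambda\min(n,\rho\gamma^2m)}}\right\}.$$

## 3 Lower Bounds

In this section we compare these guarantees with the best that any procedure can achieve.

**Theorem 3.** *There is an absolute constant $c>0$ with the following property. For every $n$ and every procedure with budget $m$, there is a distribution in $\mathcal P_\rho$, of dimension $O(1/\lambda+\rho\gamma^2m)$, on which the output $\widetilde M$ satisfies*

$$|\widetilde M-M_s|_2\ge c\,\frac\rho\lambda\min\left\{1,\sqrt{\frac{\ln(s/\delta)}{\lambda n}}+\frac1{\sqrt{\lambda\rho\gamma^2m}}\right\}$$

*with probability greater than $\delta$. This holds when every answer has the known error probability $(1-\gamma)/2$. Without the term in $m$, it holds in dimension $\lfloor s\rfloor$ even if all $n$ cluster labels are revealed.*

Let $\mathcal E$ be the minimax error. That is, $\mathcal E$ is the infimum of the spectral errors that a procedure with budget $m$ can guarantee with probability $1-\delta$, over $\mathcal P_\rho$ and all admissible crowds. Theorems 2 and 3 give the following.

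**Corollary 1.** *(a) If (7) holds and $m\ge n/(\rho\gamma^2)$, then*

$$\mathcal E\asymp\frac\rho\lambda\min\left\{1,\sqrt{\frac{\ln(s/\delta)}{\lambda n}}\right\}.$$

*(b) If $\rho=1$ and $\delta=1/4$, then for all $n$ and $m$,*

$$\mathcal E\asymp\frac1\lambda\min\left\{1,\frac1{\sqrt{\lambda\min(n,\gamma^2m)}}\right\}.$$

*The algorithm of Section 2.2 attains both rates. Whenever (7) holds, its guarantee is within a factor $O(\sqrt{\ln(s/\delta)})$ of $\mathcal E$.*

We draw two conclusions. (i) By part (a), $1/(\rho\gamma^2)$ noisy answers per object give the same worst-case rate as the perfect similarity matrix. (ii) By part (b), for $\varepsilon$ below a small constant times $1/\lambda$, accuracy $\varepsilon$ takes $\Theta(\lambda^{-3}\varepsilon^{-2})$ objects and $\Theta(\lambda^{-3}\varepsilon^{-2}\gamma^{-2})$ answers in the worst case. These counts contain no logarithm and suffice however many clusters there are.

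## 4 Related Work and Discussion

The problem, the target $M_s$ and the estimator $\widehat M_s$ are due to [20], which builds on [5, 19]. The matrix $M_s$ equals $VV^\top$ for a vector-valued ridge regression coefficient $V$. The Hilbert space arguments of [2, 11] give an error of order $1/(\lambda\sqrt n)$ for $V$, and hence a leading term of order $\sqrt\rho\,\lambda^{-3/2}n^{-1/2}$ for $M_s$. We therefore do not claim the exponent $3/2$ in the upper bound as new. Theorem 1 starts from the same residual identity. Its contribution, together with Theorem 3, is the optimal factor $\rho$ and the exact logarithm $\ln(s/\delta)$.

Clustering with noisy queries aims at the partition itself [7, 12, 17]. In [7, 17], the authors show that recovering $r$ clusters requires $\Omega(n(r+\ln n)/\gamma^2)$ queries, and [17] matches this for sufficiently large clusters up to an additive term. Their oracle repeats its errors on a repeated question, so the model differs from ours. In [21], the entropy of a partition is estimated from weak pairwise judgments with a known channel, also without clustering the objects.

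Other work uses features with pairwise supervision. Generalization bounds for Mahalanobis metrics are given in [15], and cluster memberships are learned from noisy pairs in [10]. In [18], the authors prove sample-efficient guarantees for noisy inductive matrix completion. These depend on rank, incoherence and conditioning, and on the matrix lying in or near the feature space. Theorem 2 estimates the regression target without such conditions.

For $\rho=1$, the general matrix mean estimator of [3, Proposition 4.2] could replace our pivot step after calibration. It also avoids a dimensional logarithm and has a better dependence on $\delta$. However, it is defined through a non-convex supremum over directions, and [3] gives no polynomial-time implementation. Our estimator instead uses the transitivity of cluster membership to bring the intrinsic dimension in the variance bound down to $O(s)$.

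Several ingredients are standard. Calibration combines the factory of [6] with the power series method of [9]. Filtering is Wald's sequential test [16], and related random walks are used for noisy computation in [4]. Random pivots are familiar from correlation clustering [1], and the correction in (5) is a control variate. Truncation of random matrices is in the spirit of [8]. The lower bounds use the usual testing reductions, including Assouad's [14].

Our results have three limitations. First, Theorem 2 needs adaptive questions and independent answers that are better than chance on every pair. It does not cover pairs on which the crowd is systematically wrong. Second, a factor of at most $\sqrt{\ln(s/\delta)}$ remains between the bounds in the budget term. Third, the lower bound on the budget uses a dimension that grows with $m$, so better rates may be possible in fixed dimension.

---

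# Supplementary Material

## A Preliminaries

**Lemma 1.** *Let $X_1,\dots,X_T$ be independent copies of a random matrix $X$ with*

$$|X|_2\le b,\qquad |\mathrm EXX^\top|_2\le\sigma^2,\qquad|\mathrm EX^\top X|_2\le\sigma^2,\qquad \mathrm E|X|_F^2\le s\sigma^2.$$

*With probability at least $1-\delta/10$,*

$$\Big|\frac1T\sum_tX_t-\mathrm EX\Big|_2\lesssim\sigma\sqrt{\ell/T}+b\ell/T.$$

*Proof.* We use Theorem 7.3.1 of [13]. Let $S$ be a sum of independent centered matrices of norm at most $b'$. Suppose $V_1\succeq\mathrm ESS^\top$ and $V_2\succeq\mathrm ES^\top S$, and put $v=\max(|V_1|_2,|V_2|_2)$. That theorem states that, for $t\ge\sqrt v+b'/3$,

$$\Pr(|S|_2\ge t)\le4\,\frac{\operatorname{tr}V_1+\operatorname{tr}V_2}{v}\exp\left(-\frac{t^2/2}{v+b't/3}\right).$$

Take $b'=2b$ and $V_2=T\,\mathrm EX^\top X$. Obtain $V_1$ from $T\,\mathrm EXX^\top$ by raising one largest eigenvalue to $T\sigma^2$. Then $v=T\sigma^2$, and the trace ratio is at most $2s+1$. The claim follows since $\ell>1$. ∎

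For any distribution, including the empirical one, let $\mathbf u=(C+\lambda I)^{-1/2}\mathbf x$, and let $\mathbf 1_k$ indicate cluster $k$. Define

$$p_k=\mathrm E\mathbf 1_k,\quad \mathbf w_k=\mathrm E[\mathbf u\mathbf 1_k],\quad \Sigma_k=\mathrm E[\mathbf u\mathbf u^\top\mathbf 1_k],\quad\Sigma=\sum_k\Sigma_k,\quad K=\sum_k\mathbf w_k\mathbf w_k^\top.$$

Then $M_s=(C+\lambda I)^{-1/2}K(C+\lambda I)^{-1/2}$.

**Lemma 2.** *We have*

$$\Sigma\preceq I,\qquad \operatorname{tr}\Sigma_k\le p_k/\lambda,\qquad \mathbf w_k\mathbf w_k^\top\preceq p_k\Sigma_k,\qquad|\mathbf w_k|_2^2\le p_k\min(1,p_k/\lambda).$$

*Moreover $|M_s|_2\le\max_kp_k/\lambda$, and $\operatorname{tr}M_s\le\rho s/\lambda$ on $\mathcal P_\rho$.*

*Proof.* The first two claims follow from the definition of $\mathbf u$ and from $|\mathbf u|_2^2\le1/\lambda$. The third is the Cauchy–Schwarz inequality. Taking its norm and its trace gives the fourth. Summing over $k$ gives $K\preceq(\max_kp_k)I$ and, on $\mathcal P_\rho$, $\operatorname{tr}K\le\min(1,\rho/\lambda)=\rho s$. ∎

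## B Proof of Theorem 1

A direct comparison of $\widehat C+\lambda I$ with $C+\lambda I$ would introduce $\ln(1/\lambda)$. We avoid this by comparing only a weighted part of the covariance.

**Lemma 3.** *There is an absolute constant $c_0\ge1$ with the following property. Let $\mathbf f=\mathbf f(\mathbf x,\mathbf y)$ be a vector with*

$$|\mathbf f|_2\le\kappa,\qquad\mathrm E\mathbf f\mathbf f^\top\preceq\lambda\kappa^2I,\qquad\mathrm E|\mathbf f|_2^2\le s\lambda\kappa^2.$$

*If $n\ge c_0\ell/\lambda$, then with probability at least $1-\delta/5$,*

$$\Big|(\widehat C+\lambda I)^{-1}\Big(\frac1n\sum_i\mathbf x_i\mathbf f_i^\top-\mathrm E\mathbf x\mathbf f^\top\Big)\Big|_2\lesssim\kappa\sqrt{\frac\ell{\lambda n}}.$$

*Proof.* By scaling, take $\kappa=1$. Put $G=\mathrm E[|\mathbf f|_2^2\mathbf x\mathbf x^\top]$, $S=G+\lambda I$ and $\mathbf z=S^{-1/2}\mathbf x$. Then $|\mathbf z|_2^2\le1/\lambda$. The matrix $\mathrm E[|\mathbf f|_2^2\mathbf z\mathbf z^\top]$ is at most $I$, and its trace is at most $\mathrm E|\mathbf f|_2^2/\lambda\le s$.

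First take $X=|\mathbf f|_2^2\mathbf z\mathbf z^\top$. Since $X^2\preceq X/\lambda$, Lemma 1 applies with $b=\sigma^2=1/\lambda$. For large $c_0$, the deviation is at most $1/2$. Writing $\widehat G$ for the empirical version of $G$, we obtain

$$\widehat C+\lambda I\succeq\widehat G+\lambda I\succeq S/2,\qquad\text{and hence}\qquad|(\widehat C+\lambda I)^{-1}S^{1/2}|_2\le\sqrt{2/\lambda}.$$

Next take $X=\mathbf z\mathbf f^\top$. Here $\mathrm EXX^\top\preceq I$, $\mathrm EX^\top X\preceq\mathrm E\mathbf f\mathbf f^\top/\lambda\preceq I$, and $\mathrm E|X|_F^2\le s$. Lemma 1 with $\sigma=1$ and $b=\lambda^{-1/2}$ bounds the deviation by a constant times $\sqrt{\ell/n}+\ell/(n\sqrt\lambda)\lesssim\sqrt{\ell/n}$. Multiplying the two bounds proves the lemma. ∎

*Proof of Theorem 1.* We first show that, with probability at least $1-\delta/10$,

$$\text{every cluster contains at most }8\rho n\text{ sampled objects.}\tag{8}$$

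This is trivial for $\rho=1$. Otherwise (7) gives $t:=8\rho n\ge8\ln(1/(\rho\delta))\ge1$. By Chernoff's bound, cluster $k$ has at least $t$ members with probability at most $(enp_k/t)^t\le(p_k/\rho)e^{-t}$. The sum over $k$ is at most $\rho^{-1}(\rho\delta)^8\le\delta/10$.

On the event (8), Lemma 2 gives $|\widehat M_s-M_s|_2\le9\rho/\lambda$. This proves the theorem when $n<c_0\ell/\lambda$. Assume from now on that $n\ge c_0\ell/\lambda$, and put $\epsilon=\sqrt{\ell/(\lambda n)}\le1$.

Let $V=(C+\lambda I)^{-1}B$ and $\boldsymbol\zeta=\mathbf y-V^\top\mathbf x$. Since $\mathrm E\mathbf x\boldsymbol\zeta^\top=\lambda V$,

$$\Delta:=(\widehat C+\lambda I)^{-1}\widehat B-V=(\widehat C+\lambda I)^{-1}\Big(\frac1n\sum_i\mathbf x_i\boldsymbol\zeta_i^\top-\mathrm E\mathbf x\boldsymbol\zeta^\top\Big).$$

Also $\mathrm E\boldsymbol\zeta\boldsymbol\zeta^\top=\mathrm E\mathbf y\mathbf y^\top-V^\top(C+2\lambda I)V$. Thus $\mathrm E\boldsymbol\zeta\boldsymbol\zeta^\top\preceq\rho I$ and $\mathrm E|\boldsymbol\zeta|_2^2\le1$. We apply Lemma 3 twice.

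- Take $\mathbf f=\boldsymbol\zeta$. We have $|\boldsymbol\zeta|_2\le1+\sqrt{\rho/\lambda}\le2/\sqrt{\lambda s}$ and $\rho\le1/s$, so $\kappa=2/\sqrt{\lambda s}$ is admissible. This gives $|\Delta|_2^2\lesssim\epsilon^2/(\lambda s)$.
- Take $\mathbf f=V\boldsymbol\zeta=V\mathbf y-M_s\mathbf x$. By Lemma 2, both terms have norm at most $\rho/\lambda$. Moreover $\mathrm E\mathbf f\mathbf f^\top\preceq\rho M_s$, which has norm at most $\rho^2/\lambda$ and trace at most $s\rho^2/\lambda$. So $\kappa=2\rho/\lambda$ is admissible, and $|\Delta V^\top|_2\lesssim\rho\epsilon/\lambda$.

Therefore

$$|\widehat M_s-M_s|_2\le2|\Delta V^\top|_2+|\Delta|_2^2\lesssim\frac{\rho\epsilon}\lambda\Big(1+\frac\epsilon{\rho s}\Big).$$

If $\rho\ge\lambda$, then $\rho s=1\ge\epsilon$. If $\rho<\lambda$, then (7) gives $\epsilon\le\rho/\lambda=\rho s$. In both cases the stated bound follows. In fact, the bound and (8) hold together with probability at least $1-\delta/2$. ∎

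## C Proof of Theorem 2

We condition on the sample. In this section $p_k$, $\mathbf w_k$, $\Sigma_k$ and $\Sigma$ refer to the empirical distribution, so $\widehat K=\sum_k\mathbf w_k\mathbf w_k^\top$. Put $\beta=\rho s=\min(1,\rho/\lambda)$. Then $L=\lceil1/(\lambda\beta)\rceil$, and

$$1/L\le\rho,\qquad 1/\lambda\le\beta L\le2/\lambda.\tag{9}$$

For a pivot in cluster $k$, write

$$p=p_k,\qquad\nu=p+\eta,\qquad\Gamma=(1-\alpha p)^2+\alpha^2\nu/L.$$

**Lemma 4.** *Given the pivot, the law of $(h,\alpha)$ depends only on $p$, and*

$$\mathrm E\nu\lesssim p+1/L,\qquad\mathrm E[ph]\lesssim1,\qquad\mathrm E[\nu\Gamma]\lesssim1/L.$$

*Proof.* Each batch member lies in the pivot's cluster independently with probability $p$. The law of its calibrated signs depends only on this event. This proves the first claim. It also shows that $\widehat p_0$ has mean $p$ and variance at most $1/L$.

By the choice of $h$,

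$$\frac1{6L}\le\min\Big\{\frac13,\frac{\widehat p_0^{\,2}+1/L}6\Big\}\le\eta\le p^2+(\widehat p_0-p)^2+\frac1{2L}.\tag{10}$$

Hence $\mathrm E(\eta-p)_+\le2/L$ and $\mathrm E\nu\le2p+2/L$.

By (10), we always have $h\le\log_3(6L)$. If $|\widehat p_0-p|\le p/2$, then $h\le\log_3(24/p^2)$. By Markov's inequality, the opposite event has probability at most $2/(p\sqrt L)$. Thus

$$\mathrm E[ph]\le p\log_3(24/p^2)+2L^{-1/2}\log_3(6L)\lesssim1.$$

Now condition on $h$. By (4), $\widehat p_1$ is an average of $L$ independent bounded variables with mean $p$ and second moment $O(\nu)$. Since $L\nu\ge1/6$,

$$\mathrm E[(\widehat p_1-p)^4\mid h]\lesssim\nu^2/L^2+\nu/L^3\lesssim\nu^2/L^2.$$

We also have $\mathrm E[\alpha^4\mid h]\lesssim\nu^{-4}$. Indeed, if $p\le\eta$, then $\alpha\le2/\nu$. If $p>\eta$, then $\nu\le2p$, and the scalar Bernstein inequality gives $\Pr(\widehat p_1<p/2\mid h)\le e^{-cLp}$. As $\alpha\le6L$, in this case

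$$\mathrm E[\alpha^4\mid h]\le(2/p)^4+(6L)^4e^{-cLp}\lesssim p^{-4}.$$

Finally, $|1-\alpha p|\le\alpha\big(|\widehat p_1-p|+(\eta-p)_+\big)$. The Cauchy–Schwarz inequality gives

$$\mathrm E[\nu\Gamma\mid h]\lesssim\frac1\nu\Big(\frac\nu L+(\eta-p)_+^2\Big)\le\frac1L+(\eta-p)_+.$$

Averaging over $h$ completes the proof. ∎

**Lemma 5.** *For every sample, $\mathrm EY=\widehat K$, and generating $Y$ takes $O(L/\gamma^2)$ questions in expectation. If (8) holds, then*

$$|\mathrm EYY^\top|_2\lesssim\rho^2s,\qquad|\mathrm EY^\top Y|_2\lesssim\rho^2s,\qquad\mathrm E|Y|_F^2\lesssim\rho^2s^2.$$

*Proof.* Given the pivot, the expected number of calibrated signs is at most $L+3L(2+2\mathrm E[ph])\lesssim L$. Each sign has expected cost $O(\gamma^{-2})$ given everything before it. This proves the cost bound.

Let $\mathrm E'$ denote expectation given $(k,h,\alpha)$. By Lemma 4, the pivot is still uniform in cluster $k$ under this conditioning. Hence $\mathrm E'\mathbf u_o=\mathbf w_k/p$ and $\mathrm E'\mathbf u_o\mathbf u_o^\top=\Sigma_k/p$. The joint law of the fourth batch and its scores depends only on $(k,h)$, so $\mathbf g$ and $\mathbf v$ are conditionally independent. By (4),

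$$\mathrm E'\mathbf v=\mathbf w_k,\qquad\mathrm E'[\mathbf g\mid o]=\frac{\mathbf w_k}p+(1-\alpha p)\Big(\mathbf u_o-\frac{\mathbf w_k}p\Big).\tag{11}$$

It follows that $\mathrm E'Y=\mathbf w_k\mathbf w_k^\top/p_k$. Cluster $k$ is selected with probability $p_k$, so $\mathrm EY=\widehat K$.

For the second moments, let $Q_k=\Sigma_k/p+\Sigma$. Lemma 2, (8) and (9) give

$$\sum_kp_kQ_k\preceq2I,\qquad\operatorname{tr}Q_k\le2\beta L,\qquad\mathbf w_k\mathbf w_k^\top\preceq p^2Q_k,\qquad\frac{|\mathbf w_k|_2^2}{p^2}\le8\beta\min(1/p,L).\tag{12}$$

By (4), the conditional covariance of $\mathbf v$ is at most a constant times $(\Sigma_k+\eta\Sigma)/L$. The conditional covariance of $\mathbf g$, given also $o$, is at most a constant times $\alpha^2(\Sigma_k+\eta\Sigma+\nu\mathbf u_o\mathbf u_o^\top)/L$. Together with (11), these bounds yield

$$\mathrm E'\mathbf v\mathbf v^\top\lesssim\mathbf w_k\mathbf w_k^\top+\frac\nu LQ_k,\qquad\mathrm E'\mathbf g\mathbf g^\top\lesssim\frac{\mathbf w_k\mathbf w_k^\top}{p^2}+\Gamma Q_k.$$

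Using (12), $p\le8\rho$ and $1/L\le\rho$, we obtain

$$\mathrm E'\mathbf v\mathbf v^\top\lesssim\rho\nu Q_k,\qquad\mathrm E'|\mathbf v|_2^2\lesssim\beta\nu,$$

$$\mathrm E'\mathbf g\mathbf g^\top\lesssim(1+\Gamma)Q_k,\qquad\mathrm E'|\mathbf g|_2^2\lesssim\beta\big(\min(1/p,L)+L\Gamma\big).$$

By Lemma 4, $\mathrm E[\nu(1+\Gamma)\mid k]\lesssim\rho$ and $\mathrm E\big[\nu\,\mathrm E'|\mathbf g|_2^2\mid k\big]\lesssim\beta$. Now $YY^\top=|\mathbf v|_2^2\,\mathbf g\mathbf g^\top$ and $Y^\top Y=|\mathbf g|_2^2\,\mathbf v\mathbf v^\top$. Conditional independence therefore gives

$$\mathrm E[YY^\top\mid k]\lesssim\rho\beta Q_k,\qquad\mathrm E[Y^\top Y\mid k]\lesssim\rho\beta Q_k,\qquad\mathrm E[|Y|_F^2\mid k]\lesssim\beta^2.$$

Average over $k$ using (12), and recall that $\beta=\rho s$. ∎

*Proof of Theorem 2.* The budget bound follows from Lemma 5 and the choice of $T$.

If $T<s\ell$, then (9) gives $\gamma^2m\lesssim(T+1)L\lesssim\ell/(\lambda\rho)$. The output $0$ has error at most $\rho/\lambda$, which is within the stated bound.

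Suppose $T\ge s\ell$, and let $\overline Y=Y\min(1,\tau/|Y|_2)$. Since $Y$ has rank at most one, any unit vectors $\mathbf a,\mathbf b$ satisfy

$$|\mathbf a^\top(Y-\overline Y)\mathbf b|\le\frac{|\mathbf a^\top Y\mathbf b|\,|Y|_2}\tau=\frac{|Y^\top\mathbf a|_2\,|Y\mathbf b|_2}\tau.$$

On the event (8), Lemma 5 and the Cauchy–Schwarz inequality give

$$|\mathrm E\overline Y-\widehat K|_2\lesssim\rho^2s/\tau=\rho\sqrt{s\ell/T}.$$

Truncation does not increase the second moments, so Lemma 1 applies to $\overline Y$ with $b=\tau$ and $\sigma^2$ a constant multiple of $\rho^2s$. With conditional probability at least $1-\delta/10$, the matrix (6) is therefore within $O(\rho\sqrt{s\ell/T})$ of $\widehat K$.

Symmetrization does not increase this error. Since $\widehat K\succeq0$, removing the negative eigenvalues at most doubles it. Using $T\ge s\ell$ and $T\gtrsim\lambda\rho s\gamma^2m$, we conclude from (3) that

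$$|\widetilde M-\widehat M_s|_2\lesssim\frac\rho\lambda\min\Big\{1,\sqrt{\frac\ell{\lambda\rho\gamma^2m}}\Big\}.$$

By Section B, the bound of Theorem 1 and (8) hold together with probability at least $1-\delta/2$. The triangle inequality finishes the proof. ∎

## D Proof of Theorem 3

We prove the two terms separately, each capped at $\rho/\lambda$. Taking the larger one gives the theorem. Below, $\mathbf e_j$ denotes a coordinate vector.

**The term in $n$.** Reveal all labels. The answers can be simulated from them and carry no further information. Put

$$q=\lfloor s\rfloor,\qquad t=q\lambda\le1,\qquad H=\lceil1/(q\rho)\rceil\le2/(q\rho).$$

Generate an object as follows. Choose a group $j\in\{1,\dots,q\}$ uniformly, and then one of $H$ clusters belonging to that group, also uniformly. Independently of the latter choice, set $\mathbf x=-\mathbf e_j$ with probability $\pi_j$ and $\mathbf x=\sqrt t\,\mathbf e_j$ otherwise. Each cluster has probability $1/(qH)\le\rho$. The matrix $M_s$ is diagonal, with

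$$(M_s)_{jj}=\frac{\psi(\pi_j)^2}H,\qquad\psi(\pi)=\frac{(1-\pi)\sqrt t-\pi}{2t+(1-t)\pi}.$$

For $\pi\in[t/8,t/4]$, the numerator lies in $[\sqrt t/2,1]$ and the denominator is at most $9t/4$. Hence

$$\psi^2\ge\frac4{81t},\qquad-\frac{\psi'}\psi\ge1+\frac{4(1-t)}{9t}\ge\frac4{9t},\qquad-(\psi^2)'\ge\frac1{23t^2}.$$

Let $\epsilon=\min\{1,\sqrt{\ell/(\lambda n)}\}$. Let $P_0$ have $\pi_j=t/8$ for all $j$. Obtain $P_j$ from $P_0$ by changing $\pi_j$ to $(1+\epsilon)t/8$. The targets of any two of $P_0,\dots,P_q$ differ in some diagonal entry by at least $\epsilon\rho/(368\lambda)$. Bounding the Bernoulli divergence by the $\chi^2$ divergence gives

$$n\,\mathrm{KL}(P_j\|P_0)\le\frac nq\cdot\frac{(\epsilon t/8)^2}{(t/8)(1-t/8)}\le\frac{n\lambda\epsilon^2}7\le\frac\ell7.\tag{13}$$

Let $F_j$ be the event that the output is at distance less than $\epsilon\rho/(736\lambda)$ from the target of $P_j$. These events are disjoint. Suppose that, for every $j$, $F_j$ has probability at least $1-\delta$ under $P_j$. Then some $F_j$ with $j\ge1$ has probability at most $\delta/q$ under $P_0$, and at least $3/4$ under $P_j$. By data processing,

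$$n\,\mathrm{KL}(P_j\|P_0)\ge\tfrac34\ln(q/\delta)-\ln2\ge\tfrac14\ln(q/\delta)\ge\ell/6,$$

where we used $q/\delta\ge4$ and $s\le2q$. This contradicts (13), and proves the first term.

**The term in $m$.** Put

$$R=\lceil2/\rho\rceil\le3/\rho,\qquad J=\lceil\max(1/\lambda,\,800\rho\gamma^2m)\rceil,\qquad U=J\lceil R/J\rceil\ge R.$$

Each object has a *type*, which determines its feature vector and its cluster.

- There are $2R$ anchor types, each of probability $1/(4R)$ and with feature $\sqrt\lambda\,\mathbf e_0$. Anchor type $k$ lies in cluster $k$.
- There are $U$ probe types, each of probability $1/(2U)$. For each $j\in\{1,\dots,J\}$, exactly $U/J$ of them have feature $\mathbf e_j$.

Divide the probe types into $\lceil U/R\rceil\le2U/R$ sets of size at most $R$. Let $\phi$ map each set into $\{1,\dots,2R\}$ by an independent uniformly random injection. Independently, draw $\theta$ uniformly from $\{0,1\}^J$. A probe type $a$ with feature $\mathbf e_j$ lies in cluster $\phi(a)$ if $\theta_j=1$, and forms a cluster of its own otherwise.

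Every cluster has probability at most $1/(4R)+1/R\le\rho$. The matrix $C$ is diagonal, with $C_{00}=\lambda/2$ and $C_{jj}=1/(2J)\le\lambda/2$. Also $(BB^\top)_{0j}=\theta_j\sqrt\lambda/(8RJ)$. Therefore

$$(M_s)_{0j}=\omega\theta_j,\qquad\omega\ge\frac1{18RJ\lambda^{3/2}},\tag{14}$$

where $\omega$ does not depend on $j$, $\theta$ or $\phi$.

Let $P_{\theta,\phi}$ be the law of the whole run, including the sampled types. Fix $j$ and a vector $\theta$ with $\theta_j=0$, and let $\theta'$ be $\theta$ with this bit changed to $1$. Let $D_j$ count the questions about pairs whose true similarity differs between $(\theta,\phi)$ and $(\theta',\phi)$. We claim that

$$\mathrm{TV}(P_{\theta,\phi},P_{\theta',\phi})^2\le4\gamma^2\,\mathrm E_{\theta,\phi}D_j.\tag{15}$$

The sampled types and features have the same law in both cases. For $\gamma\le1/2$, each question counted by $D_j$ contributes $\gamma\ln\frac{1+\gamma}{1-\gamma}\le4\gamma^2$ to the divergence, and other questions contribute nothing. The chain rule and Pinsker's inequality give (15). For $\gamma>1/2$, couple the two runs so that they agree until such a question is asked. Then $\mathrm{TV}^2\le\mathrm{TV}\le\mathrm E_{\theta,\phi}D_j$, which again gives (15).

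Let $m_j$ count the questions involving an object with feature $\mathbf e_j$. A pair is counted by $D_j$ only if it consists of a type $a$ with feature $\mathbf e_j$ and a different type whose cluster under $(\theta',\phi)$ is $\phi(a)$. When $\theta_j=0$, the law of the run does not depend on $\phi(a)$. Given the run and all other values of $\phi$, the value $\phi(a)$ is thus uniform on more than $R$ possibilities. Averaging over $(\theta,\phi)$, we get

$$\mathrm E[D_j\mid\theta_j=0]\le\frac{\mathrm E[m_j\mid\theta_j=0]}R\le\frac{2\,\mathrm Em_j}R.$$

Each question involves two objects, so $\sum_j\mathrm Em_j\le2m$. The average of the left side of (15), over $j$, $\phi$ and the remaining bits, is therefore at most $16\gamma^2m/(RJ)\le1/100$. Hence the average total variation distance is at most $1/10$.

Estimate $\theta_j$ by the indicator of $\widetilde M_{0j}\ge\omega/2$. A test between two equally likely laws errs with probability at least $(1-\mathrm{TV})/2$, so the expected fraction of wrong bits is at least $9/20$. Consequently, at least $J/4$ bits are wrong with probability at least

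$$\frac{9/20-1/4}{3/4}=\frac4{15}>\delta.$$

The same holds for some fixed $(\theta,\phi)$. On this event, row $0$ of $\widetilde M-M_s$ has at least $J/4$ entries of absolute value at least $\omega/2$. By (14),

$$|\widetilde M-M_s|_2\ge\frac{\omega\sqrt J}4\gtrsim\frac\rho{\lambda^{3/2}\sqrt J}\gtrsim\frac\rho\lambda\min\Big\{1,\frac1{\sqrt{\lambda\rho\gamma^2m}}\Big\}.$$

This proves the second term and completes the proof. ∎
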